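# Logarithmic Makespan Regret on Every Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scheduler that repeatedly picks an allocation from a polytope $K\subseteq[0,1]^n$, for example a unit flow in a network, and then observes a loss in $[0,1]$ for each of the $n$ resources. The loss vectors are i.i.d., and the global cost is the largest accumulated load. Regret is measured against the best static allocation in hindsight. Polylogarithmic regret was known when $K$ is the simplex and the mean losses are bounded away from zero.

For a known horizon $T$, we give an algorithm with expected regret $O(\kappa^3\log(nT))$ on every polytope and under every unknown distribution. The number $\kappa$ depends only on $K$, and is $O(n^2)$ for paths, spanning trees and bipartite perfect matchings. We also determine the optimal rate for each fixed polytope and each mean vector in $(0,1)^n$, in the worst case over distributions with that mean. It is $O(1)$, $\Theta(\sqrt{\log T})$ or $\Theta(\log T)$, according to a linear-algebraic condition on the bottleneck cuts. The last rate occurs in the directed Braess network, so the dependence of the general bound on $T$ is tight. Without a known horizon, some polytopes force regret $\Omega(\sqrt T)$.

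## 1 Introduction

Suppose that a router must send one unit of traffic across a network in each time step. It may split the traffic among several paths, and it learns the cost of using each link only afterwards. If the goal is to minimize the total cost, this is a standard online learning problem. Its worst-case regret is of order $\sqrt T$, even for two parallel links with i.i.d. costs [6]. In routing and scheduling, however, the objective is often the load of the busiest resource, known as the congestion or the makespan. This cost is not additive over time.

Even-Dar, Kleinberg, Mannor and Mansour [7] introduced regret minimization for such global costs. Even-Dar, Mannor and Mansour [8] then asked whether a stochastic environment allows regret below $\sqrt T$, and showed that it does for parallel machines. At a fixed confidence level, their makespan regret is $O(\log T\log\log T)$ for a known distribution and $O(\log^2T\log\log T)$ for an unknown one. The bounds contain terms of order $p_{\min}^{-10}$, where $p_{\min}$ is the smallest mean loss.

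In this work we ask how far this phenomenon extends. The analysis in [8] uses two features of parallel machines. First, the optimal cost is concave in the losses, which fails as soon as two links are placed in series. Second, the optimal allocation lies in the interior of the simplex, so any small correction can later be undone.

The following example shows what happens without the second feature. There are two machines, and a quota requires machine 1 to receive at least half of every job. Machine 1 always has loss $1/2$, and the loss of machine 2 is a fair coin in $\{0,1\}$. If the coin shows noticeably more ones than zeros, the best static allocation moves about $\sqrt T$ extra work to machine 1. If it shows fewer, no extra work is moved. Because of the quota, work that has been moved cannot be compensated later, so acting early risks regret $\sqrt T$. Moving all of it in the last $O(\sqrt T)$ steps creates fresh noise of order $T^{1/4}$. It is not apparent that logarithmic regret is possible here.

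Our main result is that it is possible for every polytope of allocations (Theorem 9). Given the horizon, one algorithm has expected regret $O(\kappa^3\log(nT))$ under all distributions on $[0,1]^n$, where $\kappa$ is a condition number of the polytope. The bound involves no $p_{\min}$, no gap and no uniqueness or non-degeneracy assumption. On the simplex it improves the dependence on $T$ and on the distribution in [8]. Its dependence on $n$ is worse, and we have not tried to optimize it.

Our second result identifies the optimal rate for every fixed polytope and mean vector $p\in(0,1)^n$, in the worst case over distributions with mean $p$ (Theorem 15).

- If every bottleneck is a single resource, the regret is $O(1)$.
- If a bottleneck contains several resources and the corrections needed to balance them can be undone, the regret is $\Theta(\sqrt{\log T})$.
- In the remaining case the regret is $\Theta(\log T)$.

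With equal means, the quota polytope and the directed Braess network belong to the last class. No undirected network does. Finally, we show that the general bound needs the known horizon, the stochastic assumption and a polynomial dependence on $\kappa$.

Several lines of work are related. For adversarial losses on the simplex, regret bounds of order $\sqrt T$ appear in [7, 14, 15]. General polytopes are covered by learning with vector costs [1, 12]. There the stochastic guarantees are of order $\sqrt T$, and sublinear adversarial regret is impossible in general [12]. Logarithmic bounds for bandits with knapsacks [9, 13, 16] allow weaker feedback than ours. They use a benchmark that does not see the realization, and they depend on gaps or non-degeneracy parameters of the distribution.

The closest techniques come from revenue management and the multisecretary problem, where a request is seen before the decision is made. In that setting, re-solving with thresholds gives regret bounds that survive degeneracy [2, 4, 18]. The rounding step of our generic algorithm adapts this idea, and it resembles the conservative policy of Besbes, Kanoria and Kumar [3]. Zhang [19] proved a tight $\log^2T$ lower bound for the multisecretary problem with a gap in the support. An analogous $\log^2T$ appears here as the variance that one-sided corrections must create. The additional difficulty in our model is that every correction is multiplied by losses that have not yet been seen, on resources whose mean losses may differ by arbitrary factors.

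## 2 Model

There is a set $N=\{1,\dots,n\}$ of machines and a known polytope $K\subseteq[0,1]^n$ with $0\notin K$. The horizon $T\ge2$ is known. At step $t$ the scheduler picks $\alpha_t\in K$ and then observes a loss vector $\ell_t\in[0,1]^n$. The loss vectors are drawn independently from a distribution $D$ with mean $p$, and their coordinates may be correlated. We write $\xi_t=\ell_t-p$.

Let $\odot$ denote the coordinatewise product and $\|\cdot\|$ the maximum norm. Quotients and inequalities of vectors are also coordinatewise. Define
$$L_t=\sum_{s\le t}\ell_s,\qquad X_t=\sum_{s\le t}\alpha_s\odot\ell_s,\qquad C^*(q)=\min_{x\in K}\|x\odot q\|.$$
The function $C^*$ is monotone, positively homogeneous and 1-Lipschitz. The regret is
$$R_T=\max\{\|X_T\|-C^*(L_T),\,0\}.$$
As in [8], a run that beats the benchmark earns no credit. When $K$ is the simplex this is the model of [8], with total loads in place of averages.

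Let $P=K+\mathbb R^n_+$ and $Q=P\cap[0,1]^n$. Our algorithms *select* points of $P$. This means that they play a point of $K$ below the selected one, so it suffices to bound the loads of the selected points. Ties are broken by fixed rules.

**Definition 1** *Fix a description of $Q$ by finitely many inequalities $g\cdot x\ge h$ with $\|g\|_1=1$, including the inequalities $x(i)\ge0$. The slack of $x$ in such an inequality is $g\cdot x-h$. Let $\gamma\in(0,1]$ be the smallest positive slack of a vertex of $Q$. The **condition number** is $\kappa=(n+1)/\gamma\ge2$.*

Any positive lower bound on $\gamma$ can be used in its place. If $K$ has $0/1$ vertices, then so does $Q$. If in addition $Q$ is described by inequalities with coefficients in $\{0,\pm1\}$ and integer right-hand sides, then $\kappa\le n(n+1)$. This covers the simplex, source-sink paths in directed or undirected graphs, matroid bases and bipartite perfect matchings [17].

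We use the following standard facts.

**Lemma 2 (Bernstein)** *If $Z_1,\dots,Z_m\in[0,1]$ are i.i.d. with mean $\mu$, then $|\sum_j(Z_j-\mu)|\le\sqrt{2m\mu\lambda}+\lambda$ with probability at least $1-2e^{-\lambda}$.*

**Lemma 3 (Hoffman [11])** *For a feasible finite system of linear inequalities and any norm, there is a constant $H$ such that the distance of any point from the solution set is at most $H$ times its largest violation.*

**Lemma 4 (Hardy [10])** *For real numbers $y_1,\dots,y_m$ we have $\sum_{\tau=1}^m\big(\frac1\tau\sum_{j\le\tau}y_j\big)^2\le4\sum_jy_j^2$.*

## 3 A Generic Tracking Algorithm

This section is deterministic. We describe an algorithm $G$ that follows a sequence of target allocations. The targets are chosen in Section 4.

### 3.1 Overview

Let $x$ be the allocation that we would like to have used in hindsight. The difference between our loads and its loads is
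$$\sum_t(\alpha_t-x)\odot p+\sum_t(\alpha_t-x)\odot\xi_t .$$
To control the first sum, we must not assign more total work to a machine than $x$ does. To control the second, each $\alpha_t$ must be close to $x$.

As in [8], we use future steps to compensate for past deviations. The obstacle is that slack in an inequality of $Q$ can be spent but never recovered. The algorithm therefore spends slack only when enough remains to absorb every later movement of the target.

### 3.2 The Algorithm

The algorithm has an integer parameter $B$ with $1\le B\le T/2$, and it acts in steps $B+1,\dots,T-B$. Define $\omega_0=1$ and, for $1\le s<T$,
$$\omega_s=\frac1{\sqrt{\min\{s,T-s\}}},\qquad \epsilon_s=\frac{\sqrt B\,\omega_s}{16\kappa}.$$
For $s=B,\dots,T-B-1$, the algorithm receives a target $x_s\in Q$ and computes
$$r_s=\frac{(T-B)x_s-\sum_{B<t\le s}\alpha_t}{T-s}.\tag{1}$$
This is the constant allocation that would meet the target by time $T$. The algorithm writes $r_s$ as a convex combination of at most $n+1$ vertices of $Q$ and deletes the vertices of weight less than $4\epsilon_s/\gamma$. It rescales the remaining weights to sum to one and selects the result as $\alpha_{s+1}$. If $r_s\notin Q$, it selects an arbitrary point of $Q$.

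When $r_s\in Q$, the deleted weight is at most $4\kappa\epsilon_s\le1/4$. The rule is thus well defined, and
$$\|\alpha_{s+1}-r_s\|\le4\kappa\epsilon_s.\tag{2}$$

### 3.3 Analysis of the Algorithm

**Definition 5** *Targets $x_B,\dots,x_T\in Q$ are **stable** if $T\|x_j-x_s\|\le(T-s)\epsilon_s$ whenever $B\le s<T-B$ and $s\le j\le T$.*

The first lemma shows that every future target remains reachable.

**Lemma 6** *If the targets are stable, then for $B\le s\le T-B$ and $s\le j\le T$,*
$$(T-B)x_j-\sum_{B<t\le s}\alpha_t\in(T-s)Q.$$

**Proof:** Fix an inequality of $Q$ and let $\mathrm{sl}(x)$ be its slack at $x$. We must show that
$$(T-B)\,\mathrm{sl}(x_j)-\sum_{B<t\le s}\mathrm{sl}(\alpha_t)\ge0 .$$
This is clear for $s=B$. Assume the lemma for some $s<T-B$, so that in particular $r_s\in Q$. If $\mathrm{sl}(\alpha_{s+1})=0$, the inequality carries over to $s+1$.

Otherwise some retained vertex has slack at least $\gamma$, and hence $\mathrm{sl}(r_s)\ge4\epsilon_s$. Since $T-s\ge2$, we also have $\mathrm{sl}(\alpha_{s+1})\le\frac43\mathrm{sl}(r_s)\le\frac23(T-s)\,\mathrm{sl}(r_s)$. Therefore
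$$\begin{aligned}(T-B)\,\mathrm{sl}(x_j)-\sum_{B<t\le s+1}\mathrm{sl}(\alpha_t)&\ge(T-s)\,\mathrm{sl}(r_s)-\mathrm{sl}(\alpha_{s+1})-T\|x_j-x_s\|\\&\ge(T-s)\big(\tfrac13\mathrm{sl}(r_s)-\epsilon_s\big)\ge0.\qquad\blacksquare\end{aligned}$$

The second lemma shows that errors do not accumulate. We state it for an arbitrary norm and allow $B=0$, since it is used again in Section 5.

**Lemma 7** *Let $0\le B\le s<T$. Let $x$ and $x_j,\alpha_{j+1}$, for $B\le j\le s$, be elements of a space with norm $|\cdot|$, and define $r_j$ by (1). Put*
$$e_j=\alpha_{j+1}-r_j+\frac{T-B}{T-j}(x_j-x).$$
*If $|e_j|\le\theta\omega_j$ for all $B\le j\le s$, then $|\alpha_{s+1}-x|\le13\,\theta\omega_s$.*

**Proof:** Let $d_j=\frac1{T-j}\sum_{B<t\le j}(x-\alpha_t)$. By (1) we have $\alpha_{j+1}-x=e_j+d_j$, which gives $d_{j+1}=d_j-e_j/(T-j-1)$. Since $d_B=0$,
$$\alpha_{s+1}-x=e_s-\sum_{j=B}^{s-1}\frac{e_j}{T-j-1}.$$
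In this sum $T-j-1\ge(T-j)/2$. The terms with $j\le T/2$ have total norm at most $\frac{4\theta}T(1+2\sqrt{T/2})$. The term $j=0$ is in fact at most $2\theta/T$, so these terms total at most $8\theta/\sqrt T$. The other terms total at most $2\theta\sum_{k>T-s}k^{-3/2}\le4\theta/\sqrt{T-s}$. Both $1/\sqrt T$ and $1/\sqrt{T-s}$ are at most $\omega_s$. ■

**Theorem 8** *If the targets are stable, then $G$ satisfies*
$$\sum_{B<t\le T-B}\alpha_t\le(T-B)x_T\qquad\text{and}\qquad\|\alpha_{s+1}-x_T\|\le5\sqrt B\,\omega_s\quad\text{for }B\le s<T-B.$$

**Proof:** The first statement follows from Lemma 6 with $s=T-B$ and $j=T$, since $Q\subseteq\mathbb R^n_+$. For the second, apply Lemma 7 with $x=x_T$. By (2) and stability, $\|e_j\|\le5\kappa\epsilon_j=\frac5{16}\sqrt B\,\omega_j$. ■

## 4 Makespan with an Unknown Distribution

An optimal static allocation need not be unique, so we do not use one as a target. Instead we use the largest share that each machine could take without exceeding the optimal makespan. For $q\ge0$ with $C^*(q)>0$, define
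$$f(q)(i)=\frac{C^*(q)}{\max\{q(i),C^*(q)\}}.$$
Every optimal allocation for $q$ lies below $f(q)$. Hence $f(q)\in Q$, and by definition $\|f(q)\odot q\|\le C^*(q)$.

Set $\lambda=\ln(2nT^3)$, $\rho=1/(2000\kappa)$, $\Lambda=18\lambda/\rho^2$ and $q_s=L_s/s$. The algorithm $G_K$ has three stages.

- **Opening.** As long as $C^*(L_{t-1})<\Lambda$, write an optimal allocation for $L_{t-1}$ as a convex combination of at most $n+1$ vertices of $Q$, and select a vertex of largest weight. Let $B$ be the first time at which $C^*(L_B)\ge\Lambda$, if there is one.
- **Tracking.** If $T\ge\kappa B$, put $\eta=B/T$ and run $G$ in steps $B+1,\dots,T-B$ with targets $x_s=F(q_s)$, where
$$F(q)(i)=\min\Big\{1,\ \big((1+\kappa\eta)f(q)(i)-\eta\big)^+\Big\}.$$
- **Closing.** In all remaining steps select $f(q_B)$. There are at most $\kappa B$ such steps.

Each step requires a constant number of linear programs and one decomposition into vertices. Subtracting $\eta$ gives each machine a safety margin proportional to its mean loss. This margin will absorb the noise on expensive machines, and it is what removes the dependence on $D$.

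**Theorem 9** *For every polytope $K$, every known horizon $T\ge2$ and every distribution $D$ on $[0,1]^n$, algorithm $G_K$ satisfies*
$$\mathbb E[R_T]=O\big(\kappa^3\log(nT)\big),$$
*where the hidden constant is absolute.*

We first check that the targets are valid, and then bound the cost of the opening.

**Claim 10** *$F(q)\in Q$.*

**Proof:** Write $f(q)=\sum_k\mu_kw_k$ as a convex combination of at most $n+1$ vertices of $Q$, and let
$$y=\sum_k\big((1+\kappa\eta)\mu_k-\eta/\gamma\big)^+w_k.$$
The coefficients sum to at least one, so $y\in P$. If $y(i)>0$, then some $w_k$ with a positive coefficient has $w_k(i)\ge\gamma$. In that case $y(i)\le(1+\kappa\eta)f(q)(i)-\eta$. Thus $F(q)\ge\min\{\mathbf 1,y\}$, and the latter vector is in $P$ because $K\subseteq[0,1]^n$. ■

**Claim 11** *The opening puts load at most $\kappa\Lambda+1$ on each machine.*

**Proof:** Suppose that the vertex selected at step $t$ uses machine $i$. Then the optimal allocation for $L_{t-1}$ gives $i$ a share of at least $\gamma/(n+1)=1/\kappa$. So machine $i$ is used only while $L_{t-1}(i)<\kappa\Lambda$. ■

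Let $v=C^*(p)$. If $v=0$, then almost surely the opening never ends, and Claim 11 proves the theorem. Assume from now on that $v>0$, and define
$$\bar p(i)=\max\{p(i),v\},\qquad\|q\|_*=\max_i\frac{|q(i)|}{\bar p(i)}.$$
In this norm, the Lipschitz constant of $f$ depends on neither $K$ nor $p$.

**Lemma 12** *Every $q\ge0$ satisfies $|C^*(q)-v|\le v\|q-p\|_*$. If $q,q'\ge0$ are within distance $1/2$ of $p$ in $\|\cdot\|_*$, then*
$$f(q)(i)\,\bar p(i)\le3v\qquad\text{and}\qquad\|f(q)-f(q')\|\le12\|q-q'\|_*.$$

**Proof:** For $x\in K$ we have $\|x\odot p\|\ge v$ and $x\le\mathbf 1$, so $\|x\odot\bar p\|=\|x\odot p\|$. Hence, for all $q,q'$,
$$\big|\,\|x\odot q\|-\|x\odot q'\|\,\big|\le\|x\odot p\|\,\|q-q'\|_*.\tag{3}$$
Taking $q'=p$ and minimizing over $x$ gives the first statement.

Now let $q,q'$ be within $1/2$ of $p$, and put $\delta=\|q-q'\|_*$. By (3), an optimal $x$ for $q$ has $\|x\odot p\|\le2C^*(q)\le3v$, and the same holds for $q'$. Applying (3) again gives $|C^*(q)-C^*(q')|\le3v\delta$.

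The denominator $\max\{q(i),C^*(q)\}$ is at least $\bar p(i)/2$, which gives $f(q)(i)\bar p(i)\le3v$. Between $q$ and $q'$, the numerator and the denominator of $f(\cdot)(i)$ each change by at most $3\bar p(i)\delta$. Their ratio is at most one, so it changes by at most $6\delta+6\delta$. ■

Let $\mathcal E$ be the event that every interval $J\subseteq\{1,\dots,T\}$ satisfies
$$\Big\|\sum_{t\in J}\xi_t\Big\|_*\le\sqrt{2|J|\lambda/v}+\lambda/v.$$
Lemma 2 and a union bound give $\Pr[\mathcal E]\ge1-1/T$.

**Lemma 13** *Suppose that $\mathcal E$ holds and the opening ends at time $B$. Then $Bv\le2\Lambda$, and every interval $J$ satisfies*
$$\Big\|\sum_{t\in J}\xi_t\Big\|_*\le\rho\sqrt{B\max\{|J|,B\}}.\tag{4}$$
*If also $T\ge\kappa B$, then the targets $x_s=F(q_s)$, $B\le s\le T$, are stable.*

**Proof:** By Lemma 12,
$$|C^*(L_B)-Bv|\le\sqrt{2\lambda Bv}+\lambda\le Bv/4+3\lambda.$$
Since $\Lambda\le C^*(L_B)\le\Lambda+1$ and $\Lambda\ge8\lambda\ge8$, it follows that $\Lambda/2\le Bv\le2\Lambda$. Hence $\lambda/v\le\rho^2B/9$, which gives (4). In particular, $\|q_s-p\|_*\le\rho\sqrt{B/s}\le1/2$ for all $s\ge B$.

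Let $B\le s<T-B$ and $s\le j\le T$. We claim that
$$T\|q_j-q_s\|_*\le4\rho(T-s)\sqrt B\,\omega_s.$$
For $s\le T/2$, this follows from $\|q_j-q_s\|_*\le2\rho\sqrt{B/s}$. For $s>T/2$, use the identity
$$q_j-q_s=\frac1j\sum_{s<t\le j}\xi_t-\frac{j-s}j(q_s-p).$$
It bounds the left-hand side of the claim by $2\rho\sqrt{B(T-s)}+2\rho(T-s)\sqrt{B/s}$, which suffices.

When $T\ge\kappa B$ we have $1+\kappa\eta\le2$. By Lemma 12, $F$ is then 24-Lipschitz on the relevant ball. Stability follows from $96\rho\le1/(16\kappa)$. ■

**Proof of Theorem 9:** We first define a martingale that captures the noise of the tracking stage. Let $x^0=F(p)$, which is determined once $B$ is. Put
$$h_t(i)=\frac{\alpha_t(i)-x^0(i)}{\sqrt B}$$
if $t$ is a tracking step and this number has absolute value at most $6\omega_{t-1}$. Put $h_t(i)=0$ otherwise. Then $h_t$ is determined by $\ell_1,\dots,\ell_{t-1}$. Since $\mathbb E[\xi_t(i)^2]\le p(i)$, the sum $M(i)=\sum_th_t(i)\xi_t(i)$ satisfies
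$$\mathbb E[M(i)^2]\le36\,p(i)\sum_{s=1}^{T-1}\omega_s^2\le72\,p(i)(1+\ln T).\tag{5}$$

Now suppose that $\mathcal E$ holds and tracking takes place. Let $J=\{B+1,\dots,T-B\}$ and $x=x_T$. We have $\|x-x^0\|\le24\rho\sqrt{B/T}$. Together with Theorem 8, this shows that $\sqrt B\,h_t=\alpha_t-x^0$ throughout $J$.

Fix a machine $i$. If $x(i)=0$, then by Theorem 8 it receives no load during $J$. Otherwise, using $\sum_{t\in J}\alpha_t(i)\le(|J|+B)x(i)$, we get
$$\sum_{t\in J}\alpha_t(i)\ell_t(i)\le x(i)L_T(i)+Bx(i)p(i)+\sqrt B\,M(i)+(x^0(i)-x(i))\sum_{t\in J}\xi_t(i).$$

We bound the four terms in turn. Since $x(i)>0$, we have $x(i)\le(1+\kappa\eta)f(q_T)(i)-\eta$. Also $C^*(L_T)\le\frac32Tv$ and $q_T(i)\ge\bar p(i)/2-v$. Therefore
$$\begin{aligned}x(i)L_T(i)&\le(1+\kappa\eta)C^*(L_T)-Bq_T(i)\\&\le C^*(L_T)+\big(\tfrac32\kappa+1\big)Bv-\tfrac12B\bar p(i).\end{aligned}$$
The second term is at most $6Bv$, by Lemma 12. The third is at most $\frac14B\bar p(i)+M(i)^2/\bar p(i)$. The fourth is at most $24\rho^2B\bar p(i)\le\frac14B\bar p(i)$, by (4). The multiples of $B\bar p(i)$ cancel, so the tracking load of machine $i$ is at most
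$$C^*(L_T)+5\kappa Bv+M(i)^2/\bar p(i).$$

Whether or not tracking takes place, (4) and Lemma 12 bound the closing load by $f(q_B)(i)\,\bar p(i)\cdot2\kappa B\le6\kappa Bv$. We add the three stages, using Claim 11 and $Bv\le2\Lambda$. On $\mathcal E$ this gives
$$R_T\le23\kappa\Lambda+1+\sum_iM(i)^2/\bar p(i).$$
The same bound holds if the opening never ends. Outside $\mathcal E$ we use $R_T\le T$. By (5),
$$\mathbb E[R_T]\le23\kappa\Lambda+2+72n(1+\ln T)=O(\kappa^3\log(nT)).\qquad\blacksquare$$

## 5 The Optimal Rate for Each Mean Vector

In this section $K$ and $p\in(0,1)^n$ are fixed, and hidden constants may depend on both. Since $P$ is closed upwards and excludes the origin, it has an irredundant description
$$P=\{x\ge0:\ b\cdot x\ge1\text{ for all }b\in\mathcal A\}$$
with a finite set $\mathcal A\subset\mathbb R^n_+$. We call the elements of $\mathcal A$ *cuts*. In a network they are the indicator vectors of the minimal source-sink cuts. For $q>0$, the value $C^*(q)$ is the least number $V$ with $V/q\in P$. Hence
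$$C^*(q)=\max_{b\in\mathcal A}\Big(\sum_i\frac{b(i)}{q(i)}\Big)^{-1}.\tag{6}$$

Write $c(q)=C^*(q)/q\in P$, and put $c=c(p)$ and $v=C^*(p)$. The *bottleneck cuts* are $\mathcal A_p=\{b\in\mathcal A:b\cdot c=1\}$. Let $I$ be the union of their supports. Let $Y$ be their convex hull, and let $\bar Y$ be the set of nonnegative vectors in their affine hull.

**Definition 14** *The vector $p$ is **irreversible** if $Y\ne\bar Y$. It is **rigid** if each bottleneck cut has only one nonzero coordinate, in which case $Y=\bar Y$. Otherwise it is **reversible**.*

Let $V_T(p)$ be the infimum, over schedulers that know $T$, of the supremum of $\mathbb E[R_T]$ over distributions with mean $p$.

**Theorem 15** *For every polytope $K$ and every $p\in(0,1)^n$, as $T\to\infty$,*
$$V_T(p)=\begin{cases}O(1)&\text{if $p$ is rigid,}\\ \Theta(\sqrt{\log T})&\text{if $p$ is reversible,}\\ \Theta(\log T)&\text{if $p$ is irreversible.}\end{cases}$$
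*One scheduler, given only $K$ and $T$, attains all three upper bounds. Each lower bound holds for a single distribution that does not depend on $T$ and may be known to the scheduler.*

### 5.1 Upper bounds

Theorem 9 covers the irreversible case. For the other two cases we first assume that the set $\mathcal A_p$ is given. We use the estimate $\hat q_s=(L_s+\mathbf 1)/(s+1)$. By Hoeffding's inequality, it lies outside any fixed neighborhood of $p$ with probability $O(e^{-\Omega(s)})$.

**Lemma 16** *If $p$ is rigid, a scheduler that is given $\mathcal A_p$ can achieve $\mathbb E[R_T]=O(1)$.*

**Proof:** Every $x\in K$ has $x(i)\ge c(i)$ for $i\in I$. Let $K_0$ be the face on which all these inequalities are tight. It is determined by $\mathcal A_p$. Slightly decreasing the coordinates of $c$ outside $I$ keeps it in $P$. So for some $\delta>0$ there is an $x\in K_0$ with $x(i)p(i)\le v-\delta$ for all $i\notin I$.

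At step $s+1$, play a point of $K_0$ that minimizes $\max_{i\notin I}x(i)\hat q_s(i)$, or any point of $K_0$ if $I=N$. A machine $i\in I$ has load $c(i)L_T(i)\le C^*(L_T)$.

For $i\notin I$, we have $\alpha_{s+1}(i)p(i)\le v-\delta/2$ whenever $\|\hat q_s-p\|\le\delta/4$. The number $Z$ of other steps has expectation $O(1)$, and
$$X_T(i)-C^*(L_T)\le Z-\frac{\delta T}2+\sum_t\alpha_t(i)\xi_t(i)+\Big\|\sum_t\xi_t\Big\|.$$
By Azuma's inequality, the last two terms together exceed $\delta T/2$ with exponentially small probability. ■

**Lemma 17** *If $p$ is reversible, a scheduler that is given $\mathcal A_p$ can achieve $\mathbb E[R_T]=O(\sqrt{\log T})$.*

**Proof:** We first construct targets on which all bottleneck cuts are tight. For $q>0$, consider the system
$$w\ge0,\qquad b\cdot w=b\cdot c(q)-1\quad\text{for all }b\in\mathcal A_p.$$
If it had no solution, Farkas' lemma would give a nonnegative vector $b'$ in the span of $\mathcal A_p$ with $b'\cdot c(q)<b'\cdot c$. Then $b'/(b'\cdot c)\in\bar Y=Y$, which contradicts $c(q)\in P$.

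The feasible right-hand sides form a pointed polyhedral cone. Triangulate this cone, choose a solution for each generator, and extend linearly on each piece. This gives a solution $w(q)$ that is Lipschitz in the right-hand side and vanishes when the right-hand side does.

Put $x_s=c(\hat q_s)-w(\hat q_s)$. Then $x_s\le c(\hat q_s)$, and $b\cdot x_s=1$ for all $b\in\mathcal A_p$. Moreover, $\|x_s\|=O(s+1)$ always. Near $p$, the target $x_s$ is a Lipschitz function of $\hat q_s$ that takes the value $c$ at $p$.

Write $|Z|_4=(\mathbb E\|Z\|^4)^{1/4}$. A sum of $k$ of the vectors $\xi_t$ has norm $O(\sqrt k)$ in $|\cdot|_4$, and
$$(T+1)(\hat q_T-\hat q_s)=\sum_{t>s}\xi_t-(T-s)(\hat q_s-p).$$
We use this identity for $s>T/2$ and the triangle inequality for $s\le T/2$. The events on which an estimate is far from $p$ are exponentially unlikely, so we obtain
$$|x_s-c|_4=O\big((s+1)^{-1/2}\big),\qquad T\,|x_s-x_T|_4=O\big((T-s)\omega_s\big).\tag{7}$$

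For $0\le s<T$, define $r_s=(Tx_s-\sum_{j<s}r_j)/(T-s)$. This is (1) with $B=0$ and no rounding. Lemma 7 and (7) give $|r_s-c|_4=O(\omega_s)$. At step $s+1$ the scheduler selects $r_s$ if $r_s\in P$, and plays an arbitrary point of $K$ otherwise.

Every bottleneck cut is tight at $r_s$, and all other constraints of $P$ are slack at $c$. Hence $r_s\in P$ whenever $\|r_s-c\|$ is below a positive constant. A step with $r_s\notin P$ therefore adds at most $1+\|r_s\|=O(\|r_s-c\|^4)$ to any load, compared with using $r_s$. The expected total of these additions is $O(\sum_s\omega_s^4)=O(1)$.

Finally, $\sum_sr_s=Tx_{T-1}$, so
$$\sum_sr_s\odot\ell_{s+1}-x_T\odot L_T=T(x_{T-1}-x_T)\odot p+\sum_s(r_s-c)\odot\xi_{s+1}+(c-x_T)\odot\sum_t\xi_t.$$
By (7) and the Cauchy–Schwarz inequality, the first and third terms have expected norm $O(1)$. The second is a martingale with second moment $O(\sum_s\omega_s^2)=O(\log T)$. Each coordinate of $x_T\odot L_T$ is at most $C^*(L_T+\mathbf 1)\le C^*(L_T)+1$, and the lemma follows. ■

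### 5.2 Lower bounds

The lower bounds rest on the cost of steering a random walk to zero at a deadline. We measure the cost by the sum of the squared controls. Two-sided controls cost at least of order $\log m$ over $m$ steps. One-sided controls cost at least of order $\log^2m$, because a reserve must be kept against unlikely moves. We write $y^-=\max\{-y,0\}$.

**Lemma 18** *Let $\varepsilon_1,\dots,\varepsilon_m$ be uniform signs adapted to a filtration, each independent of the past. Let $y_1,\dots,y_m$ be predictable, and let $Z_t=Z_0+\sum_{j\le t}(\varepsilon_j-y_j)$ with $Z_0$ constant. Suppose that, for every $x>0$, each of $|Z_m|$ and $(\sum_ty_t^2)^{1/2}$ exceeds $x$ with probability at most $r/x$. Then $r=\Omega(\sqrt{\log m})$. If the same tail bound also holds for $\sum_ty_t^-$, then $r=\Omega(\log m)$.*

**Proof:** We may assume that $m$ is large and $r\le\ln m$. For an integer $\tau\in[\sqrt m,m]$, let $A_\tau$ be the sum of the last $\tau$ controls and $E_\tau$ the sum of the last $\tau$ signs. Then
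$$A_\tau=Z_{m-\tau}+E_\tau-Z_m,$$
and $E_\tau$ is independent of $Z_{m-\tau}$. We claim that
$$\Pr\big[|A_\tau|\ge\theta\sqrt\tau\big]\ge3/4,\tag{8}$$
with $\theta=1/10$ in the first case and $\theta=\theta_0\sqrt{\ln m}$ in the second, for a small absolute constant $\theta_0$. In both cases $\Pr[|Z_m|>\theta\sqrt\tau]\le r/(\theta m^{1/4})=o(1)$.

In the first case, the atoms of $E_\tau$ are two apart and have mass at most $1/\sqrt\tau$. Hence $\Pr[|Z_{m-\tau}+E_\tau|\le2\theta\sqrt\tau]\le2\theta+o(1)$, which gives (8).

In the second case we use the standard binomial estimate $\Pr[E_\tau\le-x\sqrt\tau]\ge e^{-O(x^2)}$ for $1\le x\le\sqrt\tau/4$. Choose $\theta_0$ so that $\Pr[E_\tau\le-6\theta\sqrt\tau]\ge m^{-1/8}$. If this event occurs and $Z_{m-\tau}\le3\theta\sqrt\tau$, then $|Z_m|+\sum_ty_t^-\ge3\theta\sqrt\tau$. By independence,
$$\Pr[Z_{m-\tau}\le3\theta\sqrt\tau]\le m^{1/8}\cdot\frac{2r}{\theta m^{1/4}}=o(1).$$
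Chebyshev's inequality gives $\Pr[E_\tau<-\theta\sqrt\tau]=o(1)$, and (8) follows.

Give each $\tau\in[\sqrt m,m]$ the weight $1/\tau$. The total weight is $h=\Omega(\log m)$. By (8) and Markov's inequality, with probability at least $1/2$ the indices with $|A_\tau|\ge\theta\sqrt\tau$ have weight at least $h/2$. On that event, Lemma 4 applied to the reversed controls gives $\sum_ty_t^2\ge\theta^2h/8$. The assumed tail bound then forces $r\ge\theta\sqrt{h/32}$. ■

We now construct the hard distribution. Machines outside $I$ get the constant loss $p(i)$, and we ignore their loads. In the construction all vectors are restricted to $I$. Define
$$\mathcal T=\{u:b\cdot u\ge0\text{ for all }b\in\mathcal A_p\},\qquad U=\{u:b\cdot u=0\text{ for all }b\in\mathcal A_p\}.$$
Every allocation $\alpha\in K$ satisfies $\alpha-c\in\mathcal T$.

**Claim 19** *If $p$ is not rigid, there is an $a\in Y$, positive on $I$, for which $\mathcal F=\{u\in\mathcal T:a\cdot u=0\}$ has the following form. If $p$ is reversible, then $\mathcal F=U\ne\{0\}$. If $p$ is irreversible, then $\mathcal F=U+\mathbb R_+z$ for some $z\notin U$.*

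**Proof:** In the reversible case, let $a$ be the average of the bottleneck cuts, so that $\mathcal F=U$. Suppose that $U=\{0\}$. Then these cuts span $\mathbb R^I$, and $Y=\bar Y=\{b\ge0:b\cdot c=1\}$. By irredundancy each bottleneck cut is a vertex of $Y$, so it has only one nonzero coordinate. This would make $p$ rigid.

In the irreversible case, consider the segment from the average of the bottleneck cuts to a point of $\bar Y\setminus Y$. Its last point in $Y$ is positive on $I$ and lies on a facet of $Y$. Take $a$ in the relative interior of that facet. Then $a$ is positive on $I$. It lies in the relative interior of a facet of the cone generated by $\mathcal A_p$, which is the dual cone of $\mathcal T$. Hence $\mathcal F$ is a face of $\mathcal T$ of dimension $\dim U+1$, with lineality space $U$. ■

We use the inner product $\langle x,y\rangle=\sum_{i\in I}a(i)x(i)y(i)/c(i)$ and its norm $|\cdot|$. Since $\langle x,c\rangle=a\cdot x$, the vector $c$ has unit length and is orthogonal to $\mathcal F$. Choose an orthonormal basis $z_1,\dots,z_d$ of the span of $\mathcal F$, with $z_1\in\mathcal F$ and $z_2,\dots,z_d\in U$.

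For independent uniform signs $\varepsilon_{t,j}$ and a small constant $\sigma>0$, set
$$\zeta_t=-\sigma\sum_{j=1}^d\varepsilon_{t,j}z_j,\qquad\ell_t(i)=p(i)\Big(1+\frac{\zeta_t(i)}{c(i)}\Big),\qquad W_t=\sum_{s\le t}\varepsilon_{s,1}.$$
These losses have mean $p$, and they lie in $(0,1)$ when $\sigma$ is small.

Since the distribution is fixed, it suffices to consider a deterministic scheduler. Let $u_t=\alpha_t-c$, $g_t=a\cdot u_t\ge0$ and $y_t=\langle u_t,z_1\rangle$. Define
$$\Gamma_t=\sum_{s\le t}g_s,\qquad M_t=\sum_{s\le t}\langle u_s,\zeta_s\rangle,\qquad M'_t=\sum_{s\le t}\langle u_s\odot\zeta_s/c,\,z_1\rangle,$$
$$\Delta_t=\sigma W_t-\sum_{s\le t}y_s-M'_t.$$
Here $\Gamma_t$ measures wasted work and $\Delta_t$ measures imbalance. The processes $M$ and $M'$ are martingales with increments $O(|u_t|)=O(1)$.

By Lemma 3, $u_t$ is within distance $Hg_t$ of $\mathcal F$. Consequently,
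$$|u_t|^2\le\sum_j\langle u_t,z_j\rangle^2+O(g_t),\qquad\text{and}\qquad y_t^-\le Hg_t\ \text{ if $p$ is irreversible}.\tag{9}$$
Let $\mathcal G$ be the sure event if $p$ is reversible, and the event $\{W_T\ge0\}$ if $p$ is irreversible.

**Lemma 20** *If $\sigma$ is small enough, there is a constant $\beta>0$ such that $R_T/v\ge\Gamma_T+M_T+\beta|\Delta_T|$ on $\mathcal G$.*

**Proof:** Extend $\zeta_t$ by zero outside $I$, and recall that $p=v/c$. For every cut $b$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\frac{b(i)}{L_T(i)}\Big)^{-1}\le v\,\frac{b\cdot(Tc+\sum_t\zeta_t)}{(b\cdot c)^2}.$$
For a bottleneck cut, $b\cdot\sum_t\zeta_t=-\sigma W_T\,(b\cdot z_1)\le0$ on $\mathcal G$, so the right-hand side is at most $vT$. For every other cut $b\cdot c>1$, and the same bound holds when $\sigma$ is small. By (6), $C^*(L_T)\le vT$ on $\mathcal G$.

The load of machine $i\in I$ equals $vT+v\,e(i)/c(i)$, where $e=\sum_t(u_t+\zeta_t+u_t\odot\zeta_t/c)$. Since $a$ is positive, every nonzero $w$ orthogonal to $c$ has a positive coordinate. By compactness there is a $\beta>0$ with $\max_iw(i)/c(i)\ge\beta|w|$ for all such $w$. Taking $w=e-\langle e,c\rangle c$ gives
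$$\max_i\frac{e(i)}{c(i)}\ge\langle e,c\rangle+\beta|\langle e,z_1\rangle|=\Gamma_T+M_T+\beta|\Delta_T|.\qquad\blacksquare$$

A scheduler might try to make $M_T$ negative precisely on $\mathcal G$. The next lemma shows that little can be gained this way. Put $r=1+\mathbb E[R_T]$, $m=\lfloor\sqrt T\rfloor$ and $t_0=T-m$.

**Lemma 21** *For large $T$, there is a history of the first $t_0$ steps conditioned on which $\Gamma_T+|M_T|+|\Delta_T|$ has expectation $O(r)$.*

**Proof:** We construct a weight $\psi\in[0,1]$ that vanishes outside $\mathcal G$ and satisfies $\mathbb E[\psi M_T]\ge-O(r)$. In the reversible case we take $\psi=1$.

In the irreversible case we take $\psi=\varphi(W_T)$, where $\varphi(w)=\min\{1,(w-2)^+/\sqrt T\}$. For $j\ge2$, the sign $\varepsilon_{t,j}$ is independent of $(u_t,W_T)$. Therefore
$$\mathbb E[\psi M_T]=-\sigma\sum_t\mathbb E[\psi\,y_t\varepsilon_{t,1}].$$
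Flipping $\varepsilon_{t,1}$ does not change $y_t$, so
$$\mathbb E[\psi\,y_t\varepsilon_{t,1}]=\tfrac12\,\mathbb E\Big[y_t\,\varepsilon_{t,1}\big(\varphi(W_T)-\varphi(W_T-2\varepsilon_{t,1})\big)\Big]\le\frac{\mathbb E[y_t^+\mathbf 1_{\mathcal G}]}{\sqrt T}.$$
The inequality holds because the factor multiplying $y_t$ lies in $[0,2/\sqrt T]$ and vanishes outside $\mathcal G$. By (9),
$$\sum_ty_t^+\le|\Delta_T|+\sigma|W_T|+|M'_T|+H\Gamma_T.$$
On $\mathcal G$, Lemma 20 gives $\Gamma_T+\beta|\Delta_T|\le R_T/v+|M_T|$. Each of $W_T$, $M_T$ and $M'_T$ has expected absolute value $O(\sqrt T)$. Hence $\sum_t\mathbb E[y_t^+\mathbf 1_{\mathcal G}]=O(r+\sqrt T)$, and $\mathbb E[\psi M_T]\ge-O(r)$ as required.

In both cases Lemma 20 gives $\psi M_T^+\le R_T/v$. Thus
$$\mathbb E[\psi|M_T|]=2\,\mathbb E[\psi M_T^+]-\mathbb E[\psi M_T]=O(r).$$
A further application of Lemma 20 yields $\mathbb E[\psi(\Gamma_T+|M_T|+|\Delta_T|)]=O(r)$. The event $W_{t_0}\ge2\sqrt T+2$ has probability bounded below and forces $\psi=1$. Averaging over the histories in this event proves the lemma. ■

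**Proof of Theorem 15:** For the lower bounds, condition on the history from Lemma 21. We use a stopping argument of the kind behind Burkholder's weak-type inequality [5].

Let $\tilde M_t=M_t-M_{t_0}$. Since $|M_{t_0}|\le\mathbb E|M_T|$, we have $\mathbb E|\tilde M_T|=O(r)$. For $x\ge1$, let $\nu$ be the first $t>t_0$ with $|\tilde M_t|\ge x$, or $T$ if there is none. Doob's inequality gives $\Pr[\nu<T]=O(r/x)$. Since the increments are bounded,
$$\sigma^2\,\mathbb E\sum_{t_0<t\le\nu}\sum_j\langle u_t,z_j\rangle^2=\mathbb E[\tilde M_\nu^2]\le(x+O(1))\,\mathbb E|\tilde M_\nu|=O(xr).$$
By (9), $\mathbb E\sum_{t_0<t\le\nu}|u_t|^2=O(xr)$, and hence also $\mathbb E(M'_\nu-M'_{t_0})^2=O(xr)$. Markov's inequality now shows that each of
$$\Big(\sum_{t>t_0}y_t^2\Big)^{1/2}\qquad\text{and}\qquad|M'_T-M'_{t_0}|$$
exceeds $x$ with probability $O(r/x)$. Since $\mathbb E|\Delta_T|=O(r)$, the same holds for the absolute value of
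$$\Delta_{t_0}+\sum_{t>t_0}(\sigma\varepsilon_{t,1}-y_t)=\Delta_T+M'_T-M'_{t_0}.$$
In the irreversible case it also holds for $\sum_ty_t^-\le H\Gamma_T$. For $x<1$ these bounds are trivial. After dividing by $\sigma$, Lemma 18 gives $r=\Omega(\sqrt{\log T})$ in the reversible case and $r=\Omega(\log T)$ in the irreversible case.

For the upper bounds, it remains to remove the knowledge of $\mathcal A_p$. The type of $p$ is determined by $\mathcal A_p$. For each set $\mathcal B$ that is the bottleneck set of some mean vector, let $G_{\mathcal B}$ be the corresponding scheduler from Theorem 9, Lemma 16 or Lemma 17. For other sets let $G_{\mathcal B}$ be arbitrary. Each of these schedulers is a function of the past losses, so it can be simulated.

At step $s+1$, copy the action of $G_{\mathcal B_s}$, where
$$\mathcal B_s=\{b\in\mathcal A:\ b\cdot c(\hat q_s)\le1+(s+1)^{-1/4}\}.$$
Since $c(\cdot)$ is Lipschitz near $p$, Hoeffding's inequality gives $\Pr[\mathcal B_s\ne\mathcal A_p]=O(e^{-\Omega(\sqrt s)})$. We therefore deviate from $G_{\mathcal A_p}$ in $O(1)$ steps in expectation. Each such step changes each load by at most one. ■

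### 5.3 Networks

Irreversibility requires at least two bottleneck cuts, so it is a form of degeneracy. It nevertheless occurs for the most symmetric inputs, and it then determines the minimax rate. For a network, $K$ is the convex hull of the source-sink paths.

**Corollary 22** *For the quota polytope $\{(x,1-x):1/2\le x\le1\}$ and for the directed Braess network, the minimax expected regret over all distributions is $\Theta(\log T)$. For every undirected network and every fixed $p\in(0,1)^n$, we have $V_T(p)=O(\sqrt{\log T})$.*

**Proof:** For the first statement, Theorem 9 gives the upper bound. For the lower bound, take all means equal to $1/2$.

In the quota polytope the bottleneck cuts are $(1,1)$ and $(2,0)$. The vector $2(1,1)-(2,0)=(0,2)$ lies in $\bar Y\setminus Y$.

The Braess network has source 1, sink 4 and arcs $12,13,23,24,34$. Its bottleneck cuts are $\{12,13\}$, $\{24,34\}$ and $\{12,34\}$. The sum of the first two indicator vectors minus the third is the indicator of $\{13,24\}$. This vector lies in $\bar Y$. It does not lie in $Y$, because it misses the path $12,23,34$.

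Now consider an undirected network. Orient its edges along a maximum flow for the capacities $c$. Every edge of a minimum cut then leaves the source side. So each bottleneck cut has the form $b(e)=\pi(\mathrm{tail}(e))-\pi(\mathrm{head}(e))$, for a potential $\pi$ that equals 1 at the source and 0 at the sink.

Affine combinations preserve this form. If $b\in\bar Y$, then $b\ge0$, so $b(e)$ is the absolute potential difference across $e$. Every source-sink path thus has $b$-length at least one. Hence $b\cdot x\ge1$ is valid for $P$ and tight at $c>0$. By linear programming duality, $b\in Y$. So $p$ is not irreversible. ■

## 6 Any Time Regret and Other Limits

On the simplex, [8] obtains regret of order $T^{1/3}$ at all times simultaneously. No such guarantee holds for general polytopes. For $0<\delta\le1/2$, let
$$K_\delta=\{(\tfrac12+y,\tfrac12-y):0\le y\le\delta\},$$
so that $K_{1/2}$ is the quota polytope. Machine 1 has loss $1/2$, and machine 2 has a uniform loss in $\{0,1\}$. Write $L_t(2)=(t+W_t)/2$, where $W$ is a simple random walk. Let $S_t=\sum_{s\le t}y_s$ be the extra work given to machine 1. Its load is $t/4+S_t/2$. When $W_t\le0$ we have $C^*(L_t)=t/4$, so
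$$W_t\le0\quad\Longrightarrow\quad R_t\ge S_t/2.\tag{10}$$

**Theorem 23** *On $K_{1/2}$, with the distribution above, every scheduler satisfies $\max\{\mathbb E[R_T],\mathbb E[R_{2T}]\}=\Omega(\sqrt T)$.*

**Proof:** If $W_T\ge0$, the allocation that equalizes the two loads is feasible. Hence $C^*(L_T)\le(L_T(1)+L_T(2))/4=T/4+W_T/8$. The load of machine 2 is at least $T/4+W_T/4-S_T$, so $R_T\ge W_T/8-S_T$.

With constant probability, $W_T\ge\sqrt T$ and $W_{2T}\le0$. On this event, (10) and $S_{2T}\ge S_T$ give $R_T+2R_{2T}\ge\sqrt T/8$. ■

The next theorem shows that a polynomial dependence on $\kappa$ is necessary, even for two machines. It parallels the dependence on the smallest probability mass in [2].

**Theorem 24** *Let $T$ be large and $\delta=1/\sqrt T$, so that $K_\delta$ has condition number $\kappa=3\sqrt T$. With the distribution above, every scheduler has $\mathbb E[R_T]=\Omega(\kappa)$.*

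**Proof:** Let $h=\lfloor T/2\rfloor$. If $W_T\ge5\sqrt T$, then $C^*(L_T)=(\frac12-\delta)L_T(2)$, and so
$$R_T\ge\sum_t(\delta-y_t)\ell_t(2)\ge\delta L_h(2)-S_h.$$
If $W_T\le0$, then $R_T\ge S_h/2$ by (10).

With probability at least $1/2$ we have $|W_h|\le\sqrt T$. For any such history $\delta L_h(2)\ge\sqrt T/5$, so one of the two lower bounds is at least $\sqrt T/15$. Given the history, each of the two events has probability bounded below by a constant. ■

Finally, the stochastic assumption cannot be dropped, in line with the lower bounds of [12]. On $K_{1/2}$, let an adversary use the losses $(1/2,1)$ for the first $T/2$ steps, and let $x$ be the average share of machine 1 in these steps. If $x\le0.6$, continuing with $(0,0)$ gives regret at least $T/5-T/6$. If $x>0.6$, continuing with $(1,0)$ gives regret at least $2T/5-3T/8$.
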